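# When Linear Flow and Stock Constraints Need No Constraint Qualification in Continuous Time Programming

Claude

*Autonomous unpublished manuscript*

## 1. INTRODUCTION

Continuous time programming began with the bottleneck problems of Bellman [2]. Tyndall [18], Levinson [10], and Grinold [6] proved duality theorems for linear problems under positivity conditions on the data. Reiland and Hanson [14] treated concave problems by adapting the constraint qualification of Zangwill [20], hoping that more of the finite-dimensional theory would then carry over. They closed with a model of an oil terminal. That model lies outside their positivity conditions, because drawing oil from a tank tightens a later constraint. Its pump and tank constraints have the following form.

*Primal Problem*

Maximize
$$P(z)=\int_0^T\phi(z(t),y(z,t),t)\,dt,\qquad y(z,t)=\int_0^tGz(s)\,ds,\tag{1}$$
subject to the *flow constraints*
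$$c^-(t)\le Hz(t)\le c^+(t),\qquad\text{a.e. in }[0,T],\tag{2}$$
and the *stock constraints*
$$b^-(t)\le y(z,t)\le b^+(t),\qquad 0\le t\le T,\tag{3}$$
where $G$ and $H$ are constant matrices and $H$ has full column rank.

In finite dimensions, linear constraints always satisfy Zangwill's qualification and always admit Kuhn–Tucker multipliers. We ask for which $G$ and $H$ this remains true in continuous time, whatever the bounds may be.

Most earlier multiplier theorems restrict the bounds. Rockafellar [16] and Shindin and Weiss [17] use interiority conditions, and Pullan [12] proves dual attainment for separated linear programs with piecewise analytic data. Rank conditions and asymptotic conditions for pointwise constraints are developed in [4, 5, 11]. The closest precedent for the positive results below is the continuous maximum-flow minimum-cut theorem of Anderson, Nash, and Philpott [1]. See also [8] for networks with transit times, which are not treated here.

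In this paper we show that the matrices sought are exactly those of networks and their transposes. When $H=I$, the *network condition* is as follows. After zero and proportional rows and columns are removed, each connected block of $G$ can be scaled to a matrix with entries $0,\pm1$ that has at most two nonzero entries in every column, or at most two in every row. Definition 2 gives the condition for general $H$. The results are these.

(A) *Suppose that the network condition holds.* Then, for all bounded measurable $c^\pm$ and continuous $b^\pm$, Zangwill's qualification holds at every feasible point, with closure taken in $L^2$. Suppose also that $\phi$ is a smooth concave function of the stocks plus a linear valuation of their rates of change at prices of bounded variation. Then every optimal solution has bounded multipliers, and the dual optimum is attained (Theorems 3–5).

(B) *Suppose that it fails.* Then there are $C^\infty$ bounds, and a linear objective of the same kind with $C^\infty$ prices, for which the qualification fails at an optimal solution and no integrable multipliers exist (Theorem 6).

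(C) Multipliers exist for all bounds and *all* objectives of Section 2 if and only if every block is $1\times1$ (Theorems 4 and 7).

The stock multiplier is taken in integrated form and may have unbounded variation. Section 7 shows that this is unavoidable. It also shows that total unimodularity of $G$ does not imply the network condition. Nonlinear constraints, and constraints mixing flows with stocks, are not covered.

## 2. THE PRIMAL PROBLEM

Let $H$ be $m\times n$ of rank $n$, and let $G$ be $p\times n$ with rows $g_j'$. The functions $c^\pm$ are bounded and measurable, and $b^\pm$ are continuous. Let $Z_1$ and $Z_2$ be the sets of $z\in L_n^\infty[0,T]$ satisfying (2) and (3), respectively. Members of $Z_1\cap Z_2$ are *feasible*. The letter $C$ denotes constants depending only on $G$ and $H$.

The function $\phi$ is measurable in $t$, and concave and continuously differentiable in $(z,y)$. It is bounded on bounded sets, as is its gradient. The differential of $P$ at $z$ is $\gamma\mapsto\int_0^Ta_z'\gamma\,dt$, where
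$$a_z(t)=\nabla_z\phi(z(t),y(z,t),t)+G'\int_t^T\nabla_y\phi(z(s),y(z,s),s)\,ds.\tag{4}$$
A feasible problem has an optimal solution by weak compactness in $L^2$. A feasible $\bar z$ is optimal if and only if
$$\int_0^Ta_{\bar z}'(z-\bar z)\,dt\le0\qquad\text{for all feasible }z.\tag{5}$$

We call $P$ a *stock objective* if $\phi=\psi(y,t)+\pi_0(t)'Gz$ with $\pi_0$ of bounded variation. In that case $a_z=G'\pi$ with $\pi$ of bounded variation.

DEFINITION 1. A *direction* is a unit vector $d\in E^n$ annihilated by $n-1$ linearly independent rows of $H$. The directions $d_e$ are finite in number and span $E^n$. Let $M$ be the matrix with columns $Gd_e$.

The *reduced matrix* is obtained from $M$ by deleting zero rows and columns and retaining one member of each class of proportional rows and of proportional columns. Its *graph* joins a row to a column when their common entry is nonzero. Its *blocks* correspond to the connected components of this graph.

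DEFINITION 2 (Network Condition). The pair $(G,H)$ satisfies the *network condition* if each block can be transformed, by multiplying rows and columns by nonzero scalars, into a matrix with entries $0,\pm1$ having either

(i) at most two nonzero entries in every column, or

(ii) at most two nonzero entries in every row.

The stocks are *independent* if every block is $1\times1$.

Case (i) includes tanks joined by pipes. Case (ii) includes assembly systems, in which each buffer holds the difference between the cumulative levels of two activities.

Write $x\sqsubseteq\xi$ if every component $x_i$ lies between $0$ and $\xi_i$.

THEOREM 1 (Restoration of Feasibility). *Under the network condition there is a constant $\kappa$, depending only on $G$ and $H$, with the following property. If $\bar z$ is feasible, $z\in Z_1$, and $u\in Z_2$, then there is a feasible $\hat z$ such that $H(\hat z-\bar z)\sqsubseteq H(z-\bar z)$ a.e. and*
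$$\max_t|y(\hat z-z,t)|\le\kappa\|u-z\|_1.\tag{6}$$
*If the stocks are independent, one can require in addition that*
$$\|\hat z-z\|_1\le\kappa\|u-z\|_1.\tag{7}$$

The proof adapts a proximity argument from finite-dimensional programming [3] and uses two lemmas. A nonzero vector of a subspace of $E^r$ is *elementary* if its support is minimal among the nonzero vectors of the subspace. Every vector of the subspace whose support lies within that of an elementary vector is a multiple of it. The first lemma is the conformal decomposition theorem of [15], with linear independence supplied by Carathéodory's theorem.

LEMMA 1. *Every vector $\xi$ of a subspace is a sum of linearly independent elementary vectors, each of which has the sign of $\xi$ in each of its nonzero components.*

For $N\ge1$, let $S_N$ be the space of vectors $(\alpha_k,\beta_k,\eta_k)_{k=1}^N$ satisfying
$$\eta_k-\eta_{k-1}=M(\alpha_k+\beta_k),\qquad\eta_0=0.\tag{8}$$
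Let $|\cdot|_1$ denote the sum of the absolute values of all components.

LEMMA 2. *Under the network condition, every elementary vector of $S_N$ with $\beta\ne0$ satisfies $\max_k|\eta_k|\le C|\beta|_1$. If the stocks are independent, it also satisfies $|\alpha|_1\le C|\beta|_1$. The constant does not depend on $N$.*

*Proof.* Call the components of $\alpha$ and $\beta$ flow variables. Zero rows of $M$ give zero components of $\eta$, and proportional rows give proportional components, so these redundancies may be discarded. A flow variable with a zero column forms an elementary vector by itself and occurs in no other. What remains of $S_N$ is a direct sum over the blocks.

We may therefore consider one block $M^0$. After rescaling the variables, $M^0$ is as in Definition 2, and the column of each flow variable is a column of $M^0$. For the first assertion it suffices to show that, when $\eta\ne0$, the nonzero components of an elementary vector differ in absolute value by a factor of at most 2. This is a familiar property of signed graphs [21]. We derive it from the following fact: the solution space of any system of equations of the forms $x_i=0$ and $x_i=\pm x_j$ is spanned by vectors with entries $0,\pm1$.

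In case (i), $S_N$ is the null space of a matrix whose columns $A_e$ have at most two nonzero entries, each $\pm1$. Let $e\ne f$ belong to the support of an elementary vector $\xi$. The columns in the support other than $A_f$ are independent. Hence some $x$ annihilates all of them except $A_e$ and has $x'A_e\ne0$. By the fact just stated, $x$ can be chosen with entries $0,\pm1$. Then
$$(x'A_e)\xi_e+(x'A_f)\xi_f=0$$
gives $|\xi_e|\le2|\xi_f|$.

In case (ii), two flow variables with the same period and the same column cannot both be nonzero. Otherwise, giving them the values $1,-1$ and all other variables the value zero would produce a smaller support. Let $x_{ki}$ be the sum, through period $k$, of the flow variables with column $i$, and put $x_0=0$. Each of the linear forms
$$x_{ki}-x_{k-1,i},\qquad(M^0x_k)_j$$
has at most two nonzero coefficients, each $\pm1$. Let $X$ be the common null space of those forms which vanish at the given $x$. Assigning increments to the flow variables already in use maps $X$ injectively into the vectors of $S_N$ with support inside the given support. Thus $X$ is a line, spanned by a vector with entries $0,\pm1$. The elementary vector is consequently a multiple of one with entries $0,\pm1,\pm2$.

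Finally, let $M^0=(1)$. If an elementary vector has at least two nonzero flow variables, give the two earliest the values $1,-1$ and the other flow variables the value zero. The resulting member of $S_N$ has support inside the given support, so the two vectors are proportional. An elementary vector therefore has just one nonzero flow variable, or two of equal absolute value. This proves the second assertion. Q.E.D.

*Proof of Theorem 1.* The elementary vectors of the range of $H$ are the positive multiples of the vectors $Hd_e$. Lemma 1 gives
$$z(t)-\bar z(t)=\sum_e\alpha_e(t)d_e,\qquad\alpha_e(t)\ge0,$$
where each $\alpha_e(t)Hd_e$ agrees in sign with $H(z(t)-\bar z(t))$ on its support. The $\alpha_e$ are bounded. They are measurable if, at each $t$, we use the first suitable set in a fixed list of the independent sets of directions. Using a fixed basis of directions, also write
$$u-z=\sum_e\beta_ed_e,\qquad\sum_e|\beta_e|\le C|u-z|.$$

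Put $t_k=kT/N$. Let $\alpha_{ke}$ and $\beta_{ke}$ be the integrals of $\alpha_e$ and $\beta_e$ over $(t_{k-1},t_k)$, and let $\eta_k=y(u-\bar z,t_k)$. These numbers satisfy (8). Decompose this member of $S_N$ by Lemma 1, and let $(\hat\alpha,0,\hat\eta)$ be the sum of those terms whose $\beta$-part is zero. Then $0\le\hat\alpha\le\alpha$ and $\hat\eta\sqsubseteq\eta$. There is no cancellation among the $\beta$-parts of the other terms, so Lemma 2 gives
$$\max_k|\eta_k-\hat\eta_k|\le C|\beta|_1\le C\|u-z\|_1.$$
For independent stocks the same bound holds for $|\alpha-\hat\alpha|_1$.

On $(t_{k-1},t_k)$ define
$$z^N(t)=\bar z(t)+\sum_e\frac{\hat\alpha_{ke}}{\alpha_{ke}}\,\alpha_e(t)d_e,$$
omitting terms with $\alpha_{ke}=0$. Then $H(z^N-\bar z)\sqsubseteq H(z-\bar z)$, so $z^N\in Z_1$. Moreover,
$$y(z^N,t_k)=y(\bar z,t_k)+\hat\eta_k$$
lies componentwise between $y(\bar z,t_k)$ and $y(u,t_k)$. Thus $z^N$ satisfies (3) at the grid points. Since $|y(u-z,t)|\le C\|u-z\|_1$, it also satisfies (6) there. For independent stocks it satisfies (7).

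The $z^N$ are uniformly bounded. A subsequence converges weakly in $L^2$ to some $\hat z$, and its stocks converge uniformly. The relation $\sqsubseteq$ and the inequality (7) define closed convex sets, so they pass to the limit. Conditions (3) and (6) follow by continuity. Q.E.D.

## 3. THE DUAL PROBLEM

Extend every $q\in L^1_n[0,T]$ by zero for $t>T$, and put
$$\Delta_\epsilon q(t)=[q(t+\epsilon)-q(t)]/\epsilon.$$
The average $\epsilon^{-1}\int_t^{t+\epsilon}q$ vanishes at $T$ and has derivative $\Delta_\epsilon q$. Integration by parts therefore gives
$$-\int_0^Tq'\gamma\,dt=\lim_{\epsilon\downarrow0}\int_0^T\Delta_\epsilon q(t)'\Big(\int_0^t\gamma\,ds\Big)dt\tag{9}$$
if $\gamma$ is bounded, or if $q$ and $\gamma$ both belong to $L^2$.

Assume that the primal problem is feasible, and define
$$\sigma(t,\xi)=\sup\{\xi'x:b^-(t)\le Gx\le b^+(t)\},\qquad S(q)=\liminf_{\epsilon\downarrow0}\int_0^T\sigma(t,\Delta_\epsilon q(t))\,dt.$$
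In forming the dual we take $b^\pm$ to be Lipschitz. This loses no generality. The stocks of members of $Z_1$ have a common Lipschitz constant $L$, so replacing $b_j^+(t)$ by $\min_s\{b_j^+(s)+L|t-s|\}$, and $b_j^-$ analogously, leaves the feasible set unchanged. This convention is used only for the dual problem.

*Dual Problem*

Minimize
$$W(u,w,q)=P(u)-\int_0^Ta_u'u\,dt+\int_0^T\sum_i\max(w_ic_i^-,w_ic_i^+)\,dt+S(q)\tag{10}$$
over $u\in L_n^\infty$, $w\in L_m^1$, and $q\in L_n^1$, subject to
$$a_u(t)+q(t)=H'w(t),\qquad\text{a.e. in }[0,T].\tag{11}$$

THEOREM 2 (Weak Duality). *If $z$ and $(u,w,q)$ are feasible for the two problems, then $P(z)\le W(u,w,q)$.*

*Proof.* By concavity and (11),
$$P(z)\le P(u)-\int_0^Ta_u'u\,dt+\int_0^Tw'Hz\,dt-\int_0^Tq'z\,dt.$$
Apply (2) to the third term. By (9), the last term is at most $S(q)$ for every $z\in Z_2$. Q.E.D.

We next describe complementary slackness at a feasible $\bar z$. For the flows it requires, almost everywhere,
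$$w_i>0\ \Rightarrow\ (H\bar z)_i=c_i^+,\qquad w_i<0\ \Rightarrow\ (H\bar z)_i=c_i^-.\tag{12}$$

For the stocks, let $K[s,t]$ be the convex cone generated by the vectors $g_j$ for which $y_j(\bar z,\cdot)$ meets $b_j^+$ in $[s,t]\cap[0,T]$, together with the vectors $-g_j$ for which it meets $b_j^-$ there. The requirement is
$$q(t)-q(s)\in K[s,t]\qquad\text{for all }s<t\text{ outside a null subset of }(0,\infty).\tag{13}$$
If $\mu$ is an ordinary measure multiplier for (3), then $q(t)=-G'\mu((t,T])$ satisfies (13). The formulation through increments, which does not require bounded variation, is borrowed from Ramanan's extended Skorokhod problem [13].

The linearized stock constraints on an increment $\gamma$ are
$$y_j(\gamma,t)\le0\ \text{ whenever }y_j(\bar z,t)=b_j^+(t),\qquad y_j(\gamma,t)\ge0\ \text{ whenever }y_j(\bar z,t)=b_j^-(t).\tag{14}$$

LEMMA 3. *An integrable $q$ satisfies (13) if and only if $\int_0^Tq'(u-\bar z)\,dt\ge0$ for all $u\in Z_2$. In that case $\int_0^Tq'\gamma\,dt\ge0$ for every bounded $\gamma$ satisfying (14). If $q\in L^2$, the same holds for $\gamma\in L^2$.*

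*Proof.* Assume the inequality on $Z_2$. Let $s<t$ be Lebesgue points of $q$, and let $\xi$ belong to the polar cone of $K[s,t]$. For small $\epsilon$, and then for small $\tau>0$, the function
$$u=\bar z+\tau\epsilon^{-1}\big(1_{[s,s+\epsilon]}-1_{[t-\epsilon,t]}\big)\xi$$
belongs to $Z_2$. Indeed, the stocks change only on $[s,t]$, they do not move toward any bound met there, and the other bounds have positive minimum slack there. Dividing the inequality by $\tau$ and letting $\epsilon\downarrow0$ gives $[q(t)-q(s)]'\xi\le0$. Farkas' lemma yields (13).

Conversely, assume (13). By Carathéodory's theorem, for almost every $t$,
$$\Delta_\epsilon q(t)=\sum_j\mu_jg_j,\qquad\sum_j|\mu_j|\le C|\Delta_\epsilon q(t)|,\tag{15}$$
where $\mu_j$ is positive only if the $j$th upper bound is met in $[t,t+\epsilon]$, and negative only if the lower bound is met there. Let $\gamma$ satisfy (14), and extend it by zero. Comparing $y_j(\gamma,t)$ with its value at such a contact time gives
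$$\Delta_\epsilon q(t)'\int_0^t\gamma\,ds=\sum_j\mu_jy_j(\gamma,t)\le C|q(t+\epsilon)-q(t)|\,\frac1\epsilon\int_t^{t+\epsilon}|\gamma|\,ds.$$
In both stated cases the integral of the right side tends to zero, by Hölder's inequality and continuity of translation. Hence $\int q'\gamma\ge0$ by (9). Finally, $\gamma=u-\bar z$ satisfies (14) for every $u\in Z_2$. Q.E.D.

## 4. THE CONSTRAINT QUALIFICATION

DEFINITION 3. For feasible $\bar z$, let $D(\bar z)$ be the cone of functions $\tau(z-\bar z)$ with $\tau\ge0$ and $z$ feasible, and let $\bar D(\bar z)$ be its closure in $L^2$. Let $\mathscr D(\bar z)$ be the set of $\gamma\in L_n^2$ that satisfy (14) and, almost everywhere,
$$(H\gamma)_i\le0\ \text{ where }(H\bar z)_i=c_i^+,\qquad(H\gamma)_i\ge0\ \text{ where }(H\bar z)_i=c_i^-.\tag{16}$$
The *Constraint Qualification* holds at $\bar z$ if $\bar D(\bar z)=\mathscr D(\bar z)$.

This differs from the definition in [14] in two respects. Stock constraints are linearized at every contact time, since an isolated contact restricts the feasible directions. Also, the closure is taken in $L^2$. With the $L^\infty$ closure the qualification fails even for the constraint $z\ge0$ at $\bar z(t)=t$, as $\gamma=-1$ shows.

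THEOREM 3. *Under the network condition, the Constraint Qualification holds at every feasible $\bar z$. Moreover, if $f\in L^2_n$ is nonpositive on $D(\bar z)$, then $D(\bar z)\cap f^\perp$ is dense in $\mathscr D(\bar z)\cap f^\perp$.*

The second assertion says that the feasible set is polyhedric in the sense of Haraux [7]. For stock constraints alone, Wachsmuth [19] obtains this property under linear independence of the active constraints.

*Proof.* The cone $\mathscr D(\bar z)$ is closed and contains $D(\bar z)$. For the reverse inclusion, take $\gamma\in\mathscr D(\bar z)$. Let $E_k$ be the set of times at which $|\gamma|\le k$ and every slack of $\bar z$ in (2) is either zero or at least $1/k$. Then $\gamma^k=1_{E_k}\gamma$ tends to $\gamma$ in $L^2$, and $\bar z+\tau\gamma^k\in Z_1$ for small $\tau>0$.

By Lemma 3, every bounded $q$ that is nonnegative on $Z_2-\bar z$ is nonnegative on $\gamma$. The separation theorem therefore provides $\xi^k\to\gamma$ in $L^1$ such that $\bar z+\tau\xi^k\in Z_2$ for small $\tau>0$.

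Apply Theorem 1 to $\bar z+\tau\gamma^k$ and $\bar z+\tau\xi^k$, and divide by $\tau$. This gives $\hat\gamma^k\in D(\bar z)$ with
$$H\hat\gamma^k\sqsubseteq H\gamma,\qquad\max_t|y(\hat\gamma^k-\gamma^k,t)|\le\kappa\|\xi^k-\gamma^k\|_1\to0.$$
Since $|\hat\gamma^k|\le C|\gamma|$, a subsequence converges weakly in $L^2$ to some $\hat\gamma\in\bar D(\bar z)$. The remainder $\zeta=\gamma-\hat\gamma$ satisfies $G\zeta=0$ and $H\zeta\sqsubseteq H\gamma$ almost everywhere. Thus $1_{E_k}\zeta\in D(\bar z)$, so $\zeta\in\bar D(\bar z)$. Hence $\gamma=\hat\gamma+\zeta\in\bar D(\bar z)$.

Now let $\gamma\in\mathscr D(\bar z)\cap f^\perp$. Tighten the bounds by adding the requirements
$$H(z-\bar z)\sqsubseteq H\gamma,\qquad y(z-\bar z,t)\sqsubseteq y(\gamma,t).$$
The new problem again has the form (2), (3), with the same matrices, and $\gamma$ belongs to its linearized cone at $\bar z$. If $z$ is feasible for it, both $z-\bar z$ and $\gamma-(z-\bar z)$ belong to the original $\mathscr D(\bar z)$. The functional $f$ is nonpositive on each and zero on their sum, so it vanishes on $z-\bar z$. The first assertion, applied to the new problem, completes the proof. Q.E.D.

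## 5. KUHN–TUCKER THEORY AND DUALITY

Integrable functions $w,q$ will be called *multipliers* at a feasible $\bar z$ if they satisfy (11) with $u=\bar z$, together with (12) and (13). By (12), (16), and Lemma 3, their existence implies
$$\int_0^Ta_{\bar z}'\gamma\,dt=\int_0^Tw'H\gamma\,dt-\int_0^Tq'\gamma\,dt\le0\quad\text{for all bounded }\gamma\in\mathscr D(\bar z).\tag{17}$$
In particular, it implies that $\bar z$ is optimal, whatever $G$ and $H$ may be.

THEOREM 4 (Kuhn–Tucker Conditions). *Let $\bar z$ be feasible, and assume one of the following:*

(a) *the network condition holds, and $a_{\bar z}=G'\pi$ with $\pi$ of bounded variation, as is the case for every stock objective;*

(b) *the stocks are independent.*

*Then $\bar z$ is optimal if and only if it has bounded multipliers. They can be chosen with $\|q\|_\infty\le R$ and $|w|\le C|a_{\bar z}+q|$, where*
$$R=\kappa\big(|\pi(T)|+\operatorname{Var}\pi\big)\ \text{ in case (a)},\qquad R=\kappa\|a_{\bar z}\|_\infty\ \text{ in case (b)}.$$

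*Proof.* Sufficiency follows from (17).

For necessity, write $a=a_{\bar z}$. Given $z\in Z_1$ and $u\in Z_2$, take $\hat z$ from Theorem 1. By (5),
$$\int_0^Ta'(z-\bar z)\,dt\le\int_0^Ta'(z-\hat z)\,dt\le R\|u-z\|_1.$$
The last step uses integration by parts and (6) in case (a), and (7) in case (b).

Thus the convex set of pairs $\big(u-z,\int a'(z-\bar z)\big)$ is disjoint from the open cone $\{(r,s):s>R\|r\|_1\}$ in $L_n^1\times E^1$. Separation gives $q$, with $\|q\|_\infty\le R$, such that
$$\int_0^Ta'(z-\bar z)\,dt\le\int_0^Tq'(u-z)\,dt,\qquad z\in Z_1,\ u\in Z_2.$$
Taking $z=\bar z$ gives (13), by Lemma 3. Taking $u=\bar z$ shows that $\bar z$ maximizes $\int(a+q)'z$ over $Z_1$.

It follows that, for almost every $t$, the vector $a(t)+q(t)$ lies in the cone generated by the outward normals of the active flow constraints. Otherwise, on a set of positive measure with a fixed active set, one of the finitely many generators of the tangent cone would have positive product with $a+q$. A small step along that generator, on a subset where the inactive slacks are bounded below, would increase the integral. Representing $a+q$ by the first suitable independent set of active normals gives a measurable $w$ satisfying (11), (12), and the stated bound. Q.E.D.

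For the remaining objectives the conditions hold in a limiting form, with exact complementary slackness.

COROLLARY 1. *Assume the network condition, and let $P$ be any objective of Section 2. A feasible $\bar z$ is optimal if and only if there are bounded $w^k$ satisfying (12) and step functions $q^k$ satisfying (13) such that $H'w^k-q^k\to a_{\bar z}$ in $L^2$.*

*Proof.* The functions $H'w-q$ of this kind form a convex cone. Its polar contains $\mathscr D(\bar z)$ by Lemma 3. The polar equals $\mathscr D(\bar z)$, as is seen by taking first $q=0$, and then $w=0$ and $q=\mp g_j1_{[0,t)}$ at an upper or lower contact time $t$. Apply the bipolar theorem, Theorem 3, and (5). Q.E.D.

THEOREM 5 (Strong Duality). *Let $b^\pm$ be Lipschitz, and let $\bar z$ and $(\bar z,w,q)$ be feasible for the two problems. Then $W(\bar z,w,q)=P(\bar z)$ if and only if $w,q$ are multipliers at $\bar z$. Consequently, if an optimal $\bar z$ satisfies (a) or (b) of Theorem 4, the dual minimum is attained and equals $P(\bar z)$.*

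*Proof.* By (11),
$$W(\bar z,w,q)-P(\bar z)=\int_0^T\Big\{\sum_i\max(w_ic_i^-,w_ic_i^+)-w'H\bar z\Big\}dt+\Big\{S(q)+\int_0^Tq'\bar z\,dt\Big\}.$$
Both terms are nonnegative, and the first vanishes exactly when (12) holds. If the second vanishes, then $-\int q'u\le S(q)=-\int q'\bar z$ for all $u\in Z_2$, and Lemma 3 gives (13).

Conversely, assume (13) and use (15). The slacks of $\bar z$ in (3) have a common Lipschitz constant $L$, so a bound met in $[t,t+\epsilon]$ has slack at most $L\epsilon$ at $t$. Therefore
$$0\le\sigma(t,\Delta_\epsilon q(t))-\Delta_\epsilon q(t)'\int_0^t\bar z\,ds\le CL\,|q(t+\epsilon)-q(t)|.$$
Integration and (9) show that the second term vanishes. The final assertion follows from Theorems 2 and 4. Q.E.D.

## 6. NECESSITY OF THE NETWORK CONDITION

THEOREM 6. *Suppose that the network condition fails. Then there are $C^\infty$ bounds $b^\pm,c^\pm$ and an objective $P(z)=\int_0^T\pi'Gz\,dt$, with $\pi\in C^\infty$, for which $\bar z=0$ is optimal and*

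(i) *the Constraint Qualification fails at $\bar z$;*

(ii) *there are no integrable multipliers at $\bar z$;*

(iii) *no feasible solution of the dual problem has the value $P(\bar z)$.*

Two algebraic lemmas prepare for the proof. Let $V$ be the range of $G$, which is spanned by the columns of $M$. Regard the rows of $M$ as coordinate functionals on $V$. If a row $f$ and a column $v$ satisfy $f(v)\ne0$, the *pivot* $(v,f)$ is the linear map
$$x\mapsto x-\frac{f(x)}{f(v)}\,v,\qquad x\in V.$$
Products of oblique projections also arise in the stability theory of the Skorokhod problem [9]. Here every column may be paired with every row that it meets, and this makes a classification possible.

LEMMA 4. *If the finite products of pivots form a bounded set, the network condition holds.*

*Proof.* Reduction and scaling do not change the pivots, apart from an identification of $V$. We therefore work with the reduced matrix.

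*Step 1: The entries can be scaled to $0,\pm1$.* To a cycle $f_1,v_1,\dots,f_s,v_s,f_{s+1}=f_1$ of the graph assign the gain
$$\lambda=\prod_{i=1}^s\big[-f_{i+1}(v_i)/f_i(v_i)\big].$$
Suppose that a chordless cycle has $|\lambda|\ne1$. Reversing it if necessary, assume $|\lambda|>1$. Its $s\times s$ submatrix has determinant $(1-\lambda)\prod_if_i(v_i)\ne0$. Hence some $x\in V$ has coordinates $(1,0,\dots,0)$ in these rows. The pivots $(v_1,f_1),\dots,(v_s,f_s)$, applied in this order, change those coordinates to $(\lambda,0,\dots,0)$. Repetition contradicts boundedness.

The absolute gain of a cycle with a chord is the product of those of two shorter cycles. Thus every cycle has absolute gain one. Scale the entries on a spanning forest to $\pm1$. All other nonzero entries are then $\pm1$ as well.

*Step 2: Four special products.* Call a row or column *heavy* if it has at least three nonzero entries. It remains to show that no block has both a heavy column and a heavy row. Suppose otherwise, and among all paths from a heavy column to a heavy row choose a shortest one,
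$$v,\ h_1,\ r_1,\ \dots,\ h_s,\ r_s,\ f_0,\qquad s\ge0.$$
It has no chord, and its interior rows $h_l$ and columns $r_l$ have exactly two nonzero entries each.

Let $V_0\subset V$ be the common null space of the $h_l$. It contains every column off the path, and it contains
$$v_0=v\pm r_1\pm\dots\pm r_s$$
for a suitable choice of signs. Choose two rows $f_1,f_2$ off the path that meet $v$, and two columns $v_1,v_2$ off the path that meet $f_0$. After changes of sign,
$$f_i(v_0)=f_0(v_k)=1,\qquad i,k=0,1,2.$$

We claim that $v_0,v_1,v_2$ are distinct, and that $f_0,f_1,f_2$ are distinct on $V_0$. For $s=0$ this holds because the matrix is reduced. For $s\ge1$ there are four possibilities to exclude.

- The equality $v_1=v_2$ contradicts reducedness.
- If $f_1=f_2$ on $V_0$, then $f_1=f_2$ on $V$, since both vanish on the $r_l$, which together with $V_0$ span $V$. This again contradicts reducedness.
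- If $v_k=v_0$ with $k\ne0$, then $v_k$ meets $f_0,f_1,f_2$. It is a heavy column adjacent to $f_0$, contrary to the choice of the path.
- If $f_i=f_0$ on $V_0$ with $i\ne0$, then $f_i$ meets $v,v_1,v_2$. It is a heavy row adjacent to $v$, again contrary to that choice.

Put $V_1=V_0\cap\ker f_0$ and $u_k=v_k-v_0$. Then $u_1,u_2$ are distinct nonzero members of $V_1$. Since $V_0$ is spanned by $V_1$ and $v_0$, the functionals $f_1,f_2$ are distinct and nonzero on $V_1$. For $i,k\in\{1,2\}$, the successive pivots
$$(v,f_i),\ (r_1,h_1),\ \dots,\ (r_s,h_s),\ (v_k,f_0)$$
act on $V_1$ as
$$Q_{ik}x=x+f_i(x)u_k.$$

*Step 3: These four maps have unbounded products.* Put
$$n_{ik}=-f_i(u_k)=1-f_i(v_k)\in\{0,1,2\}.$$
A shear $x\mapsto x+f(x)u$, with $f\ne0$, $u\ne0$, and $f(u)=0$, has unbounded powers. Hence no $n_{ik}$ is zero. If $n_{11}=n_{12}=2$, then
$$Q_{12}Q_{11}x=x+f_1(x)(u_1-u_2)$$
is a shear. If $n_{11}=n_{21}=2$, then
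$$Q_{21}Q_{11}x=x+(f_2-f_1)(x)u_1$$
is a shear. By symmetry, no row or column of $(n_{ik})$ contains two 2's. After renumbering, $n_{11}=n_{22}=1$.

Let $Q=Q_{22}Q_{11}$. For $x\in V_1$ with $f_2(x)=0$,
$$Qx=x+f_1(x)(u_1-n_{21}u_2),\qquad f_2(Qx)=0,\qquad f_1(Qx)=n_{12}n_{21}f_1(x).$$
If $n_{12}n_{21}>1$, take $x=u_1-n_{21}u_2$. Then $f_2(x)=0\ne f_1(x)$, and $f_1(Q^Nx)$ grows geometrically.

Otherwise all $n_{ik}=1$. The distinct functionals $f_1,f_2$ both equal $-1$ at $u_1$, so they are not proportional on $V_1$. Choose $x\in V_1$ with $f_1(x)=1$ and $f_2(x)=0$. Then $Q^Nx=x+N(u_1-u_2)$. Both cases contradict boundedness. Q.E.D.

A *schedule* is a finite sequence of steps of two kinds. A *move* in a direction $d$ leads from $x\in V$ to any point $x+\tau Gd$, with $\tau$ real. A *test* of stock $j$ leads from $x$ to $x$, and is possible only if $x_j=0$. Each pivot is realized by a move followed by a test. Reversing a schedule interchanges its initial and final points.

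LEMMA 5. *If the network condition fails, there are a nonzero $e\in V$, a number $\lambda$ with $0<|\lambda|<1$, and a schedule beginning with a test that leads from $x$ to $x^*$ if and only if $x$ is a multiple of $e$ and $x^*=\lambda x$.*

*Proof.* Here $r=\dim V\ge2$. Choose columns $v_1,\dots,v_r$ forming a basis of $V$, with coordinate functionals $\theta_1,\dots,\theta_r$. Choose also $r$ rows independent on $V$, with dual basis $e_1,\dots,e_r$. The line through each $e_k$ is determined by $r-1$ tests.

By Lemma 4, there are $i,k$ for which $\theta_i(Qe_k)$ is unbounded as $Q$ ranges over the products of pivots. Fix $l$ with $\theta_i(e_l)\ne0$. For each $Q$, form a schedule from the following, in order:

1. the tests determining the line through $e_k$;
2. the steps realizing $Q$;
3. moves along all $v_j$ with $j\ne i$;
4. the tests determining the line through $e_l$.

This schedule leads precisely from the points $\tau e_k$ to the corresponding points
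$$\tau\,\frac{\theta_i(Qe_k)}{\theta_i(e_l)}\,e_l.$$
Choose two products with $0<|\theta_i(Q_1e_k)|<|\theta_i(Q_2e_k)|$. Follow the schedule for $Q_1$ by the reverse of that for $Q_2$, and take $e=e_k$. Q.E.D.

*Proof of Theorem 6.* Put $\tau_k=T(1-1/k)$. For each $k\ge2$, divide $[\tau_k,\tau_{k+1}]$ into equal subintervals, one for each step of the schedule in Lemma 5. We take $c^\pm=\pm c$ and $b^\pm=\pm b$, using the fact that every closed set is the zero set of a nonnegative $C^\infty$ function.

Let $c_i$ be positive exactly on $(0,\tau_2)$ and on the open subintervals of those moves whose direction $d$ has $(Hd)_i\ne0$. Thus (2) forces $z$ to be a multiple of $d$ during a move, and to vanish during a test.

Let $b_j$ vanish exactly at $T$ and at the midpoints of the tests of stock $j$. After multiplication by $\exp[-T^2/(T-t)^2]$, we may assume that $b(\tau_k)=O(\exp(-k^2))$.

The stocks of any feasible $z$ follow the schedule in each period. Hence
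$$y(z,\tau_k)=\lambda^{k-2}y(z,\tau_2).$$
The decay of $b(\tau_k)$ forces $y(z,\tau_2)=0$. It follows that $y(\gamma,\tau_2)=0$ for every $\gamma\in\bar D(0)$.

Now fix a passage through the schedule from $e$ to $\lambda e$. Define $\gamma$ to be constant on $(0,\tau_2)$, with $y(\gamma,\tau_2)=e$. In period $k$, let it carry out the fixed passage multiplied by $\lambda^{k-2}$, at a constant rate on each subinterval. Its size there is $O(k^2|\lambda|^k)$, so $\gamma$ is bounded. Its stocks pass every test and vanish at $T$, and it satisfies (16). Thus $\gamma\in\mathscr D(0)$, although $y(\gamma,\tau_2)\ne0$. This proves (i).

Let $\pi=\chi e$, where $\chi$ is smooth, equals one on $[0,\tau_2]$, and vanishes after the first test subinterval. Then $P(z)=e'y(z,\tau_2)=0$ for every feasible $z$, so zero is optimal. But
$$\int_0^T\pi'G\gamma\,dt=|e|^2>0.$$
By (17) there are no multipliers, which proves (ii). Since $P$ is linear, neither (10) nor (11) depends on $u$, and (iii) follows from Theorem 5. Q.E.D.

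The restriction on the objective in Theorem 4(a) cannot simply be removed.

THEOREM 7. *If the stocks are not independent, there are constant flow bounds, $C^\infty$ stock bounds, and an objective $\int_0^Ta'z\,dt$ with bounded measurable $a$, for which an optimal solution has no integrable multipliers.*

*Proof.* Some column of the reduced matrix has two nonzero entries. After renumbering and rescaling the stocks, there is therefore a direction $d$ with $g_1'd=g_2'd=1$ and $g_1\ne g_2$. Take $c_i^\pm=\pm|(Hd)_i|$, so that $z=\zeta d$ with $|\zeta|\le1$.

With $\tau_k$ as above and $k\ge1$, take $b^\pm=\pm b$ with $b$ smooth and nonnegative. Let $b_1$ vanish exactly at $T$ and the $\tau_k$ with $k$ odd, and $b_2$ exactly at $T$ and the $\tau_k$ with $k$ even. Let the other components be positive. Put $a=(-1)^kd$ on $(\tau_k,\tau_{k+1})$. For every feasible $z$, the integral of $\zeta$ over each of these intervals is zero. Thus $\bar z=0$ is optimal.

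Suppose that multipliers exist. Conditions (11) and (12) give $(a+q)'d=0$. By (13), $q$ has a constant value $q_k$ on the $k$th interval, and $q_k-q_{k-1}$ is a multiple of $g_1$ for odd $k$ and of $g_2$ for even $k$. Taking products with $d$ shows that these jumps are $2g_1$ and $-2g_2$. Hence $|q_k|/k\to|g_1-g_2|>0$. The $k$th interval has length $T/[k(k+1)]$, so $q$ is not integrable. Q.E.D.

## 7. EXAMPLE—PRICES AT AN OIL TERMINAL

In the terminal of [14], crude $i$ enters its tank at rate $\alpha_i$ and leaves for the refinery at rate $\beta_i$. We omit recycling, take the yields to be linear, and allow all bounds to vary with time. Then $H=I$, and the constrained stocks are
$$\int_0^t(\alpha_i-\beta_i)\,ds,\qquad\int_0^t\alpha_i\,ds,\qquad\int_0^t\sum_iY_{ji}\beta_i\,ds,$$
where $Y_{ji}\ge0$ is the yield of product $j$ from crude $i$. The matrix $G$ has full column rank. Every marginal profit of bounded variation therefore has the form required in Theorem 4(a).

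*Blending.* Suppose that each crude contributes to at most one product. Measuring each contributing crude in units of its yield puts $G$ in case (i) of Definition 2. The Constraint Qualification then holds at every feasible policy. With prices of bounded variation and smooth convex holding costs, the Kuhn–Tucker conditions are necessary and sufficient, even if pumps are shut down and upper and lower stock bounds coincide.

*Joint products.* Suppose that two crudes both yield two products, in different proportions. The corresponding cycle has absolute gain different from one, so Theorem 6 applies. For some smooth bounds and prices, an optimal policy has no multipliers.

*One by-product.* Suppose that three crudes are blended into one product, and that the first also gives a by-product, all yields being one. The graph of $G$ is a tree, so $G$ is totally unimodular. Nevertheless, the row of the blend and the column of $\beta_1$ are both heavy, and Theorem 6 again applies.

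Finally, measure multipliers do not suffice even under the network condition. Take one crude, a tank of capacity zero, inactive bounds on the other stocks, and the objective $\int_0^T\beta\,dt$. Let the lower pump limits be zero, and let the upper limits for $(\alpha,\beta)$ alternate between $(1,2)$ and $(2,1)$ on the intervals $(\tau_k,\tau_{k+1})$. The optimal policy is $\alpha=\beta=1$. Conditions (11) and (13) give
$$q=\rho(t)(1,-1)',\qquad w=(\rho,1-\rho)'.$$
By (12), $\rho$ alternates between one and zero. It is bounded, as Theorem 4 asserts, but its variation is infinite.
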